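\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm, amsmath, amsfonts}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\New}{\textbf{New}}
\newcommand{\Feed}{\textbf{Feed}}
\newcommand{\cS}{\mathcal{S}}

\newcounter{step}
\newcommand{\st}{\stepcounter{step}\arabic{step})}
\newenvironment{code}[1]
 {\par\medskip\setcounter{step}{0}\begin{tabular}{rp{0.75\textwidth}}
  \toprule \multicolumn{2}{l}{\textbf{#1}} \\ \midrule}
 {\bottomrule\end{tabular}\par\medskip}

\begin{document}

\title{How much of its stack does a perfect simulation algorithm need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recursive perfect simulation algorithm normally keeps its suspended calls
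on a stack. Wilson's read-once Coupling from the Past removes the stack from
one such algorithm. We determine how much of it can be removed in general,
when calls are black boxes and random choices cannot be replayed. For every
recursive scheme that has countably many parameter values and terminates
with probability 1, the least possible number of calls held at once is, in
distribution, exactly the Strahler number of the computation tree. This is at
most $1+\log_2 N$ for a run of $N$ calls. The result holds even when calls
use earlier answers to decide whether to recurse again, and it can fail for
continuous parameters. For schemes with a single parameter value, we attain
the optimum in expected time at most $(\mean N)^3$. Given a bound
$n\ge \mean N$ and a fixed $\epsilon>0$, such schemes can also be run in
expected time $O(n^{1+\epsilon})$ with expected memory $O(\log n)$.
\end{abstract}

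\section{Introduction}

Many methods for exact sampling are recursive. Acceptance/rejection calls
itself after a rejection. Coupling from the Past (CFTP)~\cite{pw} calls itself
when an update fails to couple. Solutions of recursive distributional
equations~\cite{ab} can be drawn by descending a finite random tree.
Huber~\cite{huber} calls any such algorithm a \emph{probabilistic recursive
scheme} (PRS). He proves that its output is exact if it terminates with
probability 1 and is \emph{locally correct}, that is, correct when its
recursive calls are answered by oracles.

He also notes that recursive acceptance/rejection is just a repeat loop. CFTP
is not a loop as written, since each update must be kept until the recursive
call returns. Nevertheless, Wilson~\cite{wilson} found a loop with the same
output distribution. How close to a loop is an arbitrary PRS? Here is a small
example, for given functions $\phi_0$ and $\phi$.

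\begin{code}{Tree}
\st & Draw random choices $R$ and flip a fair coin \\
\st & If heads, return $\phi_0(R)$ \\
\st & $X\leftarrow\textbf{Tree}$, $Y\leftarrow\textbf{Tree}$ \\
\st & Return $\phi(X,Y,R)$ \\
\end{code}

The calls form a critical branching process. So \textbf{Tree} terminates, but
the height of its stack has infinite mean. We will draw from the same
distribution with a peak storage whose mean is $13/6$ calls, and show that no
general method does better. To say this precisely, we cut each call at the
places where it recurses. Calls interact only through parameters and answers.

\begin{definition}
An \emph{object} $x$ is a call that is either \emph{finished}, and holds an
answer, or \emph{waiting} for a recursive call. These are the two
\emph{kinds} of object. Its own parameter $o(x)$ is its \emph{owner}, and the
parameter $c(x)$ for which it waits is its \emph{request}. A PRS provides two
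operations, each using fresh random choices.
\begin{itemize}
\item $\New(\alpha)$ starts a call with parameter $\alpha$ and runs it until
it finishes or waits.
\item $\Feed(w,v)$, for $w$ waiting and $v$ finished with $c(w)=o(v)$, passes
the answer in $v$ to $w$ and runs $w$ until it finishes or waits again. This
consumes $w$ and $v$ and makes one object with owner $o(w)$.
\end{itemize}
An \emph{executor} is an algorithm that can perform these operations, discard
objects, and read kinds, owners and requests. Its \emph{memory} is the largest
number of objects it holds at once. Its \emph{time} is the number of \New{}
operations, which exceeds the number of \Feed{} operations.
\end{definition}

The usual executor is the \emph{plain run}. It begins with $\New(\alpha)$. A
waiting object $w$ is pushed on a stack, and $\New(c(w))$ follows. A finished
object is fed to the top entry, which is popped, or is returned if the stack
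is empty. The scheme \emph{terminates} if the plain run halts with
probability 1 for every $\alpha$. We place no bound on how often a call
recurses, and this may depend on the answers it receives.

\begin{definition}
The \emph{tree} of an object made by \New{} is a single leaf. The tree of
$\Feed(w,v)$ has the trees of $w$ and $v$ as its left and right subtrees. The
\emph{Strahler number}, or \emph{order}, of a leaf is 1. If $w$ and $v$ have
orders $i$ and $j$, then $\Feed(w,v)$ has order $\max(i,j)$ when $i\ne j$, and
$i+1$ when $i=j$.
\end{definition}

Let $N$ and $S$ be the number of leaves and the order of the output of the
plain run. Then $N$ is the number of calls made, and $S\le 1+\log_2N$.

We regard the tree as part of the object. An executor is \emph{exact} if it
halts with probability 1 and its output has the same law as that of the plain
run. A method that works for all schemes must get the tree right in any case,
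since a scheme can append the tree to its answer without the executor
noticing. The executors below need no knowledge of the probabilities in the
scheme.

\begin{theorem}\label{thm:memory}
Consider a terminating PRS with a countable parameter set.
\begin{enumerate}
\item There is an exact executor whose memory equals the order of its output,
and so has the law of $S$. Besides objects, it stores $O(S^2)$ parameter
values and integers of size at most $S$.
\item Every exact executor has $\prob(\text{memory}>k)\ge\prob(S>k)$ for all
$k$.
\end{enumerate}
\end{theorem}

This theorem makes no claim about time. The next two do, for finite parameter
sets. A scheme has \emph{one parameter} if its parameter set is a single
point, as for \textbf{Tree} and for time-homogeneous CFTP.

\begin{theorem}\label{thm:cubic}
For a terminating PRS with one parameter, there is an exact executor whose
memory equals the order of its output and whose expected time is at most
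$(\mean N)^3$.
\end{theorem}

\begin{theorem}\label{thm:tradeoff}
Suppose that a terminating PRS and a number $n\ge\mean N$ are given.
\begin{enumerate}
\item With one parameter, for each integer $B\ge2$ there is an exact executor
with expected memory at most $(B-1)\lceil\log_Bn\rceil+3$ and expected time at
most $5n^{1+\log_B3}$.
\item With $r$ parameter values, there is an exact executor with expected
memory at most $\lceil\log_2n\rceil+3$ and expected time at most
$2(r+2)n^{1+\log_2(r+2)}$.
\end{enumerate}
\end{theorem}

The closest earlier result is Wilson's read-once CFTP~\cite{wilson}, which is
related to the multigamma coupler of Murdoch and Green~\cite{mg}. There a call
recurses at most once, so $S\le2$. We know of no earlier read-once method for
general branching recursions. Checkpointing~\cite{bennett,griewank} gives
trade-offs resembling Theorem~\ref{thm:tradeoff}, but it repeats parts of a
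computation and would need the same random choices again.

The Strahler number is the number of registers needed to evaluate a
\emph{known} expression tree~\cite{ershov,su}. Br\'azdil, Esparza, Kiefer and
Luttenberger~\cite{bekl} study the scheduling of randomly branching tasks. In
the critical case they show that a scheduler that sees the tree in advance
needs finite expected space, while every online scheduler needs infinite
expected space. Our executors do not see the tree in advance, and its shape
may even depend on answers that are yet to be computed. They reach the
offline optimum because a sampler, unlike a scheduler, may throw work away.
We also use two known ways of taking trees apart: the decomposition by order
that underlies Newton's method for recursive equations~\cite{ekl}, and Horton
pruning~\cite{bww}.

Section~\ref{sec:one} gives the executor of Theorem~\ref{thm:cubic}.
Section~\ref{sec:prune} gives those of Theorems~\ref{thm:memory}
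and~\ref{thm:tradeoff}. Section~\ref{sec:models} proves the lower bound and
shows that countability cannot be dropped. Running times are computed in the
appendix.

\section{Optimal memory for one parameter}\label{sec:one}

We start with a description of the plain run that holds for any countable
parameter set. Write $\|\xi\|$ for the total mass of a measure. For measures
$\xi,\zeta$ on objects, let
\[
(\xi\circ\zeta)(A)=\iint \prob(\Feed(w,v)\in A)\,\xi(dw)\,\zeta(dv),
\]
where the integral is over waiting $w$ and finished $v$ with $c(w)=o(v)$. Let
$\mu$ be the sum over $\alpha$ of the laws of $\New(\alpha)$. The equation
\begin{equation}\label{eq:nu}
\nu=\mu+\nu\circ\nu
\end{equation}
has a unique solution, since it expresses the part of $\nu$ with a given
number of leaves through the parts with fewer leaves. Let $\sigma$ and $\pi$
be the restrictions of $\nu$ to waiting and to finished objects.

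\begin{lemma}\label{lem:green}
In the plain run from $\alpha$, the expected number of times that an operation
makes $x$ with $w_1,\dots,w_h$ left on the stack is given by the measure
\[
\sigma(dw_1)\cdots\sigma(dw_h)\,\nu(dx),
\]
restricted to sequences in which the first owner is $\alpha$ and each request
$c(w_i)$ is the next owner.
\end{lemma}

\begin{proof}
Fix the trees of $w_1,\dots,w_h,x$. The operations performed so far are the
vertices of these trees, taken one tree after another in postorder. So this
configuration can occur at only one step, and its measure is obtained by
composing the kernels of those operations. Expanding~\eqref{eq:nu} gives the
same composition for each tree. Now sum over the trees.
\end{proof}

Taking $h=0$ shows that the output law is $\pi_\alpha$, the part of $\pi$ with
owner $\alpha$. Put
\[
\Lambda(\beta,\gamma)=\sigma\{o=\beta,\ c=\gamma\},\qquad
g=\sum_{h\ge0}\Lambda^h(\alpha,\cdot).
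\]
Then the \emph{intensity} (expected counting measure) of operations in the
plain run is
\begin{equation}\label{eq:intensity}
g(\beta)\ \text{ for }\New(\beta),\qquad
g(o(w))\,\sigma(dw)\,\pi_{c(w)}(dv)\ \text{ for }\Feed(w,v).
\end{equation}
None of this needs termination, and it remains true if operations can fail to
halt. In a terminating scheme, \New{} halts almost surely, and
by~\eqref{eq:intensity} so does \Feed{} on $\sigma\otimes\pi$-almost every
matching pair. Our executors will feed only such pairs.

For the rest of this section the scheme terminates and has one parameter. Any
waiting object now matches any finished object, and the executor treats the
two kinds symmetrically. Below, $\kappa$ is a kind and $\bot$ denotes failure.
Objects that are not used are discarded at once.

\begin{code}{Gen$(k)$}
\st & $x\leftarrow\New$ \\
\st & For $j=1,\dots,k-1$, let $x\leftarrow\textbf{Raise}(x,j)$ \\
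\st & Return $x$ \\
\end{code}

\begin{code}{Find$(\kappa,k)$}
\st & $x\leftarrow\New$ \\
\st & For $j=1,2,\dots$ \\
\st & \quad If $x$ has kind $\kappa$, return $x$ \\
\st & \quad If $j=k$, return $\bot$ \\
\st & \quad $x\leftarrow\textbf{Raise}(x,j)$ \\
\end{code}

\begin{code}{Raise$(x,k)$}
\st & Repeat $z\leftarrow\textbf{Gen}(k)$ until $z$ and $x$ have opposite kinds \\
\st & Repeat \\
\st & \quad Combine $x$ and $z$ by \Feed, and call the result $x$ \\
\st & \quad $z\leftarrow\textbf{Find}(\text{the kind opposite to that of }x,\ k)$ \\
\st & Until $z=\bot$ \\
\st & Return $x$ \\
\end{code}

The executor is $\textbf{Find}(\text{finished},\infty)$. Let
$\nu_k,\sigma_k,\pi_k$ be the parts of $\nu,\sigma,\pi$ of order $k$. Let
$a_k$ be the probability that $\textbf{Gen}(k)$ returns a waiting object, and
put
\[
b_k=1-a_k,\qquad P_k=a_1\cdots a_k,\qquad Q_k=b_1\cdots b_k,\qquad P_0=Q_0=1.
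\]
Let $k^*\le\infty$ be the first $k$ with $a_k=0$. The executor never raises an
object of order $k^*$, and we set $a_k=0$ for $k>k^*$.

\begin{lemma}\label{lem:gen}
For each finite $k\le k^*$ we have $b_k>0$, and the following routines halt
with probability 1.
\begin{enumerate}
\item $\textbf{Gen}(k)$ has output law $\sigma_k/Q_{k-1}+\pi_k/P_{k-1}$.
\item $\textbf{Find}(\mathrm{finished},k)$ returns an object according to
$\pi_{\le k}=\pi_1+\dots+\pi_k$, and $\bot$ with probability $P_k$.
\item $\textbf{Find}(\mathrm{waiting},k)$ returns an object according to
$\sigma_{\le k}=\sigma_1+\dots+\sigma_k$, and $\bot$ with probability $Q_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$ the three statements say that $\nu_1=\mu$. Suppose they hold for
$k$. If $b_k=0$, then $\pi_k=0$, so $\nu$ gives no mass to higher orders and
$\|\pi\|=1-P_k<1$. This contradicts termination, so $b_k>0$.

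Let $k<k^*$. Run $\textbf{Raise}(x,k)$ with $x$ drawn from either
$\sigma_k/\|\sigma_k\|$ or $\pi_k/\|\pi_k\|$. Line 1 draws $z$ independently
from the other law. By the first statement,
$\|\sigma_k\|\,\|\pi_k\|=P_kQ_k$. So in either case the intensity $\lambda$ of
the objects made at line 3 satisfies
\[
\lambda=\frac{\sigma_k\circ\pi_k}{P_kQ_k}
 +\lambda\circ\pi_{\le k}+\sigma_{\le k}\circ\lambda .
\]
On the other hand, \eqref{eq:nu} and the definition of order give
\[
\nu_{k+1}=\sigma_k\circ\pi_k
 +\nu_{k+1}\circ\pi_{\le k}+\sigma_{\le k}\circ\nu_{k+1}.
\]
Induction on the number of leaves yields
\begin{equation}\label{eq:visits}
\lambda=\nu_{k+1}/(P_kQ_k).
\end{equation}
The loop stops with probability $P_k>0$ at a waiting object and $Q_k>0$ at a
finished one. Hence it halts, and its output law is
$\sigma_{k+1}/Q_k+\pi_{k+1}/P_k$. This proves the first statement for $k+1$.

Finally, $\textbf{Find}(\text{finished},k+1)$ calls $\textbf{Raise}(x,k)$ with
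probability $P_k$, and then $x$ has law $\sigma_k/\|\sigma_k\|$. That call adds
$\pi_{k+1}$ to its output measure and leaves failure probability
$P_ka_{k+1}$. The other kind is symmetric.
\end{proof}

Letting $k$ grow shows that the executor has output measure
$\sum_k\pi_k=\pi$, so it is exact. By induction, $\textbf{Gen}(k)$ and
$\textbf{Find}(\kappa,k)$ hold at most $k$ objects, and $\textbf{Raise}(x,k)$
holds at most $k+1$. An output of order $j$ is returned in round $j$, so the
memory is at most the order of the output. Equality follows from
Lemma~\ref{lem:pebble} below. The time bound in Theorem~\ref{thm:cubic} is
Lemma~\ref{lem:cubic}.

Lemma~\ref{lem:gen} also shows that $\prob(S>k)=P_k$ and
$\|\sigma\|=1-Q_\infty$. Since $\mean N=\sum_h\|\sigma\|^h$
by~\eqref{eq:intensity}, the law of the optimal memory determines the mean
time of the plain run:
\begin{equation}\label{eq:product}
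\mean N=\frac1{Q_\infty}=\prod_{k\le k^*}\frac{\prob(S\ge k)}{\prob(S=k)}.
\end{equation}

For CFTP we have $a_2=0$, and the executor is a form of Wilson's algorithm.
For \textbf{Tree}, a waiting call has received either no answer or one answer.
Thus $\|\sigma_1\|=1/2$, $\|\sigma_2\|=(\|\pi_1\|+\|\pi_2\|)/2$, and
$\|\sigma_k\|=\|\pi_k\|/2$ for $k\ge3$. Lemma~\ref{lem:gen} now gives
$a_1=1/2$, $a_2=2/3$, and $a_k=1/2$ for $k\ge3$. So
$\mean S=\sum_{k\ge0}P_k=13/6$.

\section{Pruning protocols}\label{sec:prune}

Let $\cS$ be a terminating scheme with countably many parameters, and fix an
integer $B\ge2$. Call an object \emph{small} if it has fewer than $B$ leaves,
and \emph{large} otherwise. We build a scheme $\cS'$ that keeps only large
objects and draws small ones when it needs them.

Superscripts $s$ and $\ell$ denote restriction to small and large objects.
Write $\Lambda=M+L$, where $M$ comes from $\sigma^s$ and $L$ from
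$\sigma^\ell$. Put
\[
G=\sum_{h\ge0}M^h,\qquad \omega=(\nu^s\circ\nu^s)^\ell,\qquad
q(\alpha)=\|\pi_\alpha^\ell\|.
\]
The \emph{stopped run} is the plain run halted when it first makes a large
object. Every object made so far is part of the current object or of a stack
entry. So by Lemma~\ref{lem:green}, the stopped run has
intensity~\eqref{eq:intensity} with $G(\alpha,\cdot),\sigma^s,\pi^s$ in place
of $g,\sigma,\pi$. Its large object has measure $G(\alpha,o(x))\,\omega(dx)$,
of total mass $q(\alpha)$.

It follows that $G(\alpha,\gamma)<\infty$ whenever $q(\gamma)>0$. Indeed,
choose $h,\delta$ with $M^h(\gamma,\delta)>0$ and $\omega\{o=\delta\}>0$, and
use $G(\alpha,\gamma)M^h(\gamma,\delta)\le G(\alpha,\delta)<\infty$.

We need three routines, which are built in the two subsections below.
\begin{itemize}
\item $\textbf{Seed}(\alpha)$ returns $x$ with law
$G(\alpha,o(x))\,\omega(dx)/q(\alpha)$.
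\item $\textbf{Child}(\beta)$ returns an object according to $\pi^s_\beta$, and
$\bot$ with probability $q(\beta)$.
\item $\textbf{Parent}(\alpha,\gamma)$ returns $w$ according to
$\ind(c(w)=\gamma)\,G(\alpha,o(w))\,\sigma^s(dw)/G(\alpha,\gamma)$, and $\bot$
with the remaining probability $\ind(\alpha=\gamma)/G(\alpha,\gamma)$.
\end{itemize}

\begin{code}{Grow$(\alpha,x)$}
\st & If $x$ is waiting, $z\leftarrow\textbf{Child}(c(x))$, else
      $z\leftarrow\textbf{Parent}(\alpha,o(x))$ \\
\st & If $z=\bot$, return $(\alpha,x)$ \\
\st & Combine $x$ and $z$ by \Feed, call the result $x$, and go to line 1 \\
\end{code}

\begin{definition}
The \emph{pruned scheme} $\cS'$ has parameters $\{\alpha:q(\alpha)>0\}$. Its
objects are large objects $x$ of $\cS$ with a \emph{tag} $\alpha$. The owner of
$(\alpha,x)$ is $\alpha$, and its kind and request are those of $x$. The
operations are
\begin{align*}
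\New'(\alpha)&=\textbf{Grow}(\alpha,\textbf{Seed}(\alpha)),\\
\Feed'((\alpha,w),(\beta,v))&=\textbf{Grow}(\alpha,\Feed(w,v)).
\end{align*}
\end{definition}

A finished object $(\beta,v)$ has $o(v)=\beta$, because \textbf{Parent} returned
$\bot$. So the last \Feed{} is legal.

\begin{lemma}\label{lem:prune}
The scheme $\cS'$ terminates. With its tag removed, its output from $\alpha$
has law $\pi^\ell_\alpha/q(\alpha)$.
\end{lemma}

\begin{proof}
Take the solution of~\eqref{eq:nu} for $\cS'$. Let $\nu'_\alpha$ be its part
with owner $\alpha$, viewed as a measure on objects of $\cS$. Start
$\textbf{Grow}(\alpha,\cdot)$ from the measure
\[
\iota_\alpha=\frac{G(\alpha,o(\cdot))}{q(\alpha)}\,\omega
 +\sum_\beta\nu'_\alpha\circ\nu'_\beta ,
\]
and let $\lambda_\alpha$ be the intensity of $x$ at line 1.
By~\eqref{eq:nu} for $\cS'$, the output measure is $\nu'_\alpha$. Thus
$\nu'_\alpha$ is $\lambda_\alpha$ times the probability of $\bot$, and
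$\lambda_\alpha$ is $\iota_\alpha$ plus the image of $\lambda_\alpha$ under one
pass through the loop. These equations determine all the measures by
induction on the number of leaves in $\cS$. We check that their solution is
\begin{equation}\label{eq:lambda}
\lambda_\alpha(dx)=G(\alpha,o(x))\,\nu^\ell(dx)/q(\alpha).
\end{equation}
Multiplying~\eqref{eq:lambda} by the probability of $\bot$ gives
\begin{equation}\label{eq:nuprime}
\nu'_\alpha(dx)=\frac{G(\alpha,o(x))\,q(c(x))}{q(\alpha)}\,\sigma^\ell(dx)
 +\frac{\pi^\ell_\alpha(dx)}{q(\alpha)} .
\end{equation}
There are four ways to reach line 1: from \textbf{Seed}, from $\Feed'$, after
\textbf{Child}, and after \textbf{Parent}. Their contributions are
$G(\alpha,o(\cdot))/q(\alpha)$ times, respectively,
\[
\omega,\qquad \sigma^\ell\circ\pi^\ell,\qquad
\sigma^\ell\circ\pi^s,\qquad \sigma^s\circ\pi^\ell .
\]
Here $q(c(w))$ cancels in the second, and $G(\alpha,o(v))$ cancels in the
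fourth. By~\eqref{eq:nu} the four measures add to $\nu^\ell$, which
proves~\eqref{eq:lambda}. The finished part of~\eqref{eq:nuprime} has mass 1,
and by Lemma~\ref{lem:green} it is the output measure of $\cS'$.
\end{proof}

Now iterate, with $\cS_0=\cS$ and $\cS_{j+1}=\cS_j'$. When $\cS_j$ is pruned,
leaves are counted in the trees formed by its own operations. For
$k\le\infty$ we use the following executor, which removes all tags from its
output.

\begin{code}{Run$(\alpha,k)$}
\st & For $j=0,1,\dots$ with $j<k$ \\
\st & \quad Call $\textbf{Child}(\alpha)$ in $\cS_j$, and return the result
      unless it is $\bot$ \\
\st & Return the output of the plain run of $\cS_k$ from $\alpha$ \\
\end{code}

Let $A_j$ be the probability of reaching stage $j$, where line 3 is stage $k$.
Let $N_j$ be the number of calls in the plain run of $\cS_j$ from $\alpha$.
Stages with $A_j=0$ are ignored.

\begin{lemma}\label{lem:run}
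$\textbf{Run}(\alpha,k)$ is exact, and $A_j\,\mean N_j\le B^{-j}\,\mean N$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:prune} says that each stage is locally correct. Applying it $j$
times, $\pi_\alpha$ equals the measure returned before stage $j$ plus $A_j$
times the output law of $\cS_j$. This proves exactness for finite $k$. Each
leaf in $\cS_j$ accounts for at least $B^j$ leaves in $\cS$, and different
leaves account for disjoint sets. Hence $A_jB^j\,\mean N_j\le\mean N$ and
$A_j\le\prob(N\ge B^j)$. The last bound tends to 0, which gives termination
and exactness for $k=\infty$.
\end{proof}

\subsection{Countably many parameters}\label{sec:countable}

Take $B=2$, so that the small objects are those made by \New. The \emph{walk}
from $\beta$ performs $\New(\beta)$. It ends if the object is finished, and
otherwise continues from the request. It has transition matrix $M$, and it
ends with probability 1 because it is the start of a plain run.

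$\textbf{Child}(\beta)$ performs $\New(\beta)$, returns the object if it is
finished, and otherwise returns $\bot$. $\textbf{Seed}(\alpha)$ repeats the walk
from $\alpha$ until it gets one with at least one waiting object. It keeps only
the latest waiting object, and feeds the finished object to it. Both routines
have the required laws. The third routine reverses one step of the walk.

\begin{code}{Parent$(\alpha,\gamma)$}
\st & Walk from $\gamma$, and return the first object that requests $\gamma$,
      if there is one \\
\st & If $\alpha=\gamma$, return $\bot$ \\
\st & Repeat the walk from $\alpha$ until an object requests $\gamma$, and
      return that object \\
\end{code}

\begin{lemma}\label{lem:parent}
If $G(\alpha,\gamma)>0$, this routine has the required law. It performs
$\New(\delta)$ on average $G(\alpha,\delta)/G(\alpha,\gamma)$ times.
\end{lemma}

\begin{proof}
Let $\rho_\beta$ be the measure of the first object that requests $\gamma$ in
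the walk from $\beta$. Let $e_\beta(\delta)$ be the expected number of
$\New(\delta)$ operations up to that object or the end of the walk. Cutting
the walk from $\alpha$ at its visits to $\gamma$ gives
\begin{align*}
\ind(c(w)=\gamma)\,G(\alpha,o(w))\,\sigma^s(dw)
 &=G(\alpha,\gamma)\rho_\gamma(dw)+\ind(\alpha\ne\gamma)\rho_\alpha(dw),\\
G(\alpha,\delta)
 &=G(\alpha,\gamma)e_\gamma(\delta)+\ind(\alpha\ne\gamma)e_\alpha(\delta).
\end{align*}
If $\alpha\ne\gamma$, line 3 is reached with probability
$1-\|\rho_\gamma\|=\|\rho_\alpha\|/G(\alpha,\gamma)$. It then has output law
$\rho_\alpha/\|\rho_\alpha\|$ and expected counts $e_\alpha/\|\rho_\alpha\|$.
Dividing the two identities by $G(\alpha,\gamma)$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}, part 1]
Use $\textbf{Run}(\alpha,\infty)$. An operation of $\cS'$ holds at most one
other object during a \New{} of $\cS$, and no other object during a \Feed{} of
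$\cS$. By induction, \New{} in $\cS_j$ uses memory at most $j+1$, and \Feed{}
uses at most $\max(2,j+1)$. So a run that ends at stage $j$ has memory at most
$j+1$.

Every object of $\cS_{j+1}$ was built by feeding one object of $\cS_j$ to
another, possibly followed by further operations. By induction, every object
of $\cS_j$ has order at least $j+1$ in $\cS$. So the memory is at most the
order of the output, and Lemma~\ref{lem:pebble} gives equality. At stage $j$
each object has at most $j$ tags, and the routines are nested to depth
$O(j+1)$. This gives the bound on the remaining storage.
\end{proof}

\subsection{One parameter and larger blocks}\label{sec:blocks}

With one parameter the three routines can be built for any $B$.
\textbf{Child} is the plain run, except that it returns $\bot$ instead of
performing a $B$th \New.

For \textbf{Parent}, exchange the two kinds. The \emph{mirror run} pushes each
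finished object and then performs \New. A waiting object is fed the top entry
of the stack, or is returned if the stack is empty. The proof of
Lemma~\ref{lem:green} applies with $\sigma$ and $\pi$ exchanged. So the mirror
run has output measure $\sigma$, and in particular $\|\sigma\|\le1$.
\textbf{Parent} is the mirror run, except that it returns $\bot$ instead of
performing a $B$th \New. Its output measure is $\sigma^s$, as required.

\textbf{Seed} repeats the stopped run until it makes a large object. Whenever
the stack has $B$ entries, it discards the lowest. That entry is never missed.
The answer it waits for would have at least $B$ leaves, so the run stops
before delivering it.

\section{Models of computation}\label{sec:models}

The lower bound is the classical register argument~\cite{ershov,su}.

\begin{lemma}\label{lem:pebble}
An executor that makes an object of order $k$ holds, at some moment, at least
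$k$ of the objects in its tree.
\end{lemma}

\begin{proof}
Use induction on the tree. The only case to check is $\Feed(w,v)$ with $w$ and
$v$ both of order $k-1$. For each of the two subtrees, choose a moment when
$k-1$ of its objects are held. At the later moment, at least one object of the
other subtree is still held.
\end{proof}

The order of the output of an exact executor has the law of $S$, so this
proves part 2 of Theorem~\ref{thm:memory}. For continuous parameters, the
whole stack can be needed.

\begin{lemma}
There is a terminating PRS with parameter set $[0,1]$ and $S\le2$ for which
every exact executor has $\prob(\text{memory}>k)\ge\prob(N>k)$ for all $k$.
Here $\mean N$ can be arbitrarily large.
\end{lemma}

\begin{proof}
Let a call finish at once with probability $p>0$. Otherwise it makes one
recursive call with a fresh uniform parameter, and then finishes. Then
$S\le2$ and $\mean N=1/p$. The leaves of an output are waiting objects
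$x_1,\dots,x_{m-1}$ and a finished object $x_m$, with $c(x_i)=o(x_{i+1})$.
With probability 1, a fresh request differs from the owners of all objects
made earlier. So $x_i$ is made before $x_{i+1}$. None of these objects can be
consumed before $x_m$ exists, so the memory is at least $m$. For an exact
executor, $m$ has the law of $N$.
\end{proof}

Both lower bounds concern black boxes with fresh randomness. A method that
looks inside a particular scheme, or replays random choices from a stored
seed, may do better. Our memory bounds count objects and do not limit the size
of one object. We leave open whether part 1 of Theorem~\ref{thm:tradeoff}
extends to every finite parameter set, and whether logarithmic memory is
possible with only a constant factor in time.

\section{Appendix: Expected running times}

We begin with the executor of Section~\ref{sec:one}.

\begin{lemma}\label{lem:cubic}
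Let $d_k=a_kb_{k+1}+b_ka_{k+1}$. The expected time of
$\textbf{Find}(\mathrm{finished},\infty)$ is at most
$\mean N\prod_{k\ge1}(1+d_k)\le(\mean N)^3$.
\end{lemma}

\begin{proof}
Let $C_k$, $F_k$ and $H_k$ be the expected times of $\textbf{Gen}(k)$,
$\textbf{Find}(\text{finished},k)$ and $\textbf{Find}(\text{waiting},k)$. All
three equal 1 at $k=1$. Let $k<k^*$. By~\eqref{eq:visits}, line 4 of
$\textbf{Raise}(x,k)$ seeks a finished object $a_{k+1}/P_k$ times on average,
and a waiting object $b_{k+1}/Q_k$ times. So its total expected time is
\[
D_k=a_{k+1}F_k/P_k+b_{k+1}H_k/Q_k.
\]
Line 1 takes expected time $C_k/b_k$ if $x$ is waiting and $C_k/a_k$ if it is
finished. Therefore
\begin{align*}
C_{k+1}&=C_k(1+a_k/b_k+b_k/a_k)+D_k\le C_k/(a_kb_k)+D_k,\\
F_{k+1}&=F_k+P_k(C_k/b_k+D_k),\\
H_{k+1}&=H_k+Q_k(C_k/a_k+D_k).
\end{align*}
With $m_k=\prod_{j<k}(1+d_j)$, we claim that
\[
C_k\le \frac{m_k}{P_{k-1}Q_{k-1}},\qquad
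F_k\le \frac{m_k}{Q_{k-1}},\qquad H_k\le \frac{m_k}{P_{k-1}}.
\]
If this holds for $k$, then $D_k\le m_kd_k/(P_kQ_k)$. The bound on $C_{k+1}$
follows at once. Also $F_{k+1}\le m_k(b_k+a_k+d_k)/Q_k=m_{k+1}/Q_k$, and the
bound on $H_{k+1}$ is symmetric. Now let $k$ increase to $k^*$ and
use~\eqref{eq:product}. Finally,
$1+d_k\le(1+a_k)(1+a_{k+1})\le1/(b_kb_{k+1})$, so the product is at most
$(\mean N)^2$.
\end{proof}

For CFTP the first bound is $(1+a_1)\mean N\le2\,\mean N$. Next we bound the
cost of one pruning. The cost of a \Feed{} in a pruned scheme depends on its
inputs, so we compare intensities as measures.

\begin{lemma}\label{lem:dominate}
Let $I$ be the intensity of operations in the plain run of $\cS$ from
$\alpha$. Let $J$ be the intensity of operations of $\cS$ performed during the
plain run of $\cS'$ from $\alpha$. Then $q(\alpha)J\le KI$, where $K=r+2$ for
the routines of Section~\ref{sec:countable} with $r$ parameter values, and
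$K=3$ for the routines of Section~\ref{sec:blocks}.
\end{lemma}

\begin{proof}
Let $g'$ and $\Lambda'$ be the analogues of $g$ and $\Lambda$ for $\cS'$. Put
$u(\beta)=q(\alpha)g'(\beta)/q(\beta)$, with $u(\beta)=0$ if $q(\beta)=0$.
By~\eqref{eq:nuprime},
$\Lambda'(\beta,\delta)=(GL)(\beta,\delta)\,q(\delta)/q(\beta)$. Hence
\[
uG\le\sum_{h\ge0}\big((GL)^hG\big)(\alpha,\cdot)
 =\sum_{h\ge0}(M+L)^h(\alpha,\cdot)=g .
\]
From now on, multiply all counts by $q(\alpha)$. By~\eqref{eq:intensity} for
$\cS'$ and~\eqref{eq:lambda}, line 1 of \textbf{Grow} is reached with tag
$\beta$ and object $x$ with intensity $u(\beta)G(\beta,o(x))\nu^\ell(dx)$. The
last three contributions in the proof of Lemma~\ref{lem:prune} show that
\Feed{} operations with a large input have intensity
$(uG)(o(w))\,\sigma(dw)\,\pi_{c(w)}(dv)$. On such pairs this is at most $I$.

All other operations are \New{} operations or have two small inputs, and they
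occur inside the three routines. The expected numbers of calls are
\[
\textbf{Seed}(\beta):\ u(\beta)q(\beta),\qquad
\textbf{Child}(\delta):\ (uGL)(\delta),\qquad
\textbf{Parent}(\beta,\gamma):\ u(\beta)G(\beta,\gamma)q(\gamma).
\]
One call to $\textbf{Seed}(\beta)$ has $1/q(\beta)$ times the intensity of the
stopped run from $\beta$. Since $uG\le g$, these calls contribute at most $I$
in total.

In Section~\ref{sec:countable}, \textbf{Child} and \textbf{Parent} perform only
\New. The former contributes $uGL\le gL\le g$. By Lemma~\ref{lem:parent}, the
latter contributes
$\sum_{\beta,\gamma}u(\beta)q(\gamma)G(\beta,\cdot)\le rg$. So $K=r+2$.

In Section~\ref{sec:blocks}, all the matrices are numbers. Let $I_0$ give mass
1 to \New{} and the measure $\sigma^s\otimes\pi^s$ to \Feed, so that
$gI_0\le I$. \textbf{Child} is part of a stopped run, so its intensity is at
most $GI_0$. It is called at most $gL$ times, and
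$GL=\|\sigma^\ell\|/(1-\|\sigma^s\|)\le1$. By the mirror form of
Lemma~\ref{lem:green}, \textbf{Parent} has intensity at most
$\sum_h\|\pi^s\|^hI_0=I_0/q$. It is called at most $gq$ times. So $K=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Use $\textbf{Run}(\alpha,k)$ with $k=\lceil\log_Bn\rceil$. Take the routines of
Section~\ref{sec:blocks} for part 1, and those of Section~\ref{sec:countable},
with $B=2$, for part 2. Exactness is Lemma~\ref{lem:run}.

In both cases, an operation of $\cS'$ holds at most $B-1$ objects outside the
operation of $\cS$ that is under way. So an operation of $\cS_j$ uses memory
at most $2+(B-1)j$, and each stage before the last uses at most $2+(B-1)k$.
The last stage uses at most $2+(B-1)k+N_k$. Lemma~\ref{lem:run} gives
$A_k\,\mean N_k\le1$, which proves the memory bounds.

Let $t_j$ be the expected number of \New{} operations of $\cS$ used by the
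plain run of $\cS_j$. Apply Lemma~\ref{lem:dominate} to $\cS_j$, and integrate
the expected cost of each operation given its inputs. This gives
$A_{j+1}t_{j+1}\le KA_jt_j$, so $A_jt_j\le K^j\,\mean N$. Stage $j$ is an
initial part of the plain run of $\cS_j$. Since $K\ge3$, the expected time is
at most
\[
\sum_{j=0}^kK^j\,\mean N\le\tfrac32K^kn\le\tfrac32K\,n^{1+\log_BK}.\qedhere
\]
\end{proof}

\end{document}
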